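# Optimal sampling designs for a class of Lévy processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the sum of a drift, a symmetric stable process of known index $\alpha$, and a compound Poisson process whose jump characteristic function is $O(|u|^{-\beta})$, with $\beta$ known. At a fixed sampling interval, the optimal estimation rates in this model are logarithmic. We determine how far they can be improved when the $n$ observation times are chosen freely, with no constraint on span or spacing. For $\alpha<2$ the optimal rate for the jump intensity and jump distribution is $n^{-\beta/(2\beta+2\alpha)}$. A regular grid attains it, and no design does better, even one that returns adaptively to earlier parts of the path. For $\alpha=2$ there is a strict hierarchy. If $\beta>1$, the optimal rates for regular, sequential and retrospective designs are $(\log n/n)^{\beta/(2\beta+2)}$, $(\log n/n)^{\beta/(2\beta+1)}$ and $n^{-\beta/(2\beta+1)}$. We also obtain the rates for $\beta\le1$, for the drift and the scale, and, when $\beta>1$, for the jump density.

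*JEL classification:* C13, C14

*Keywords:* Adaptive sampling; Deconvolution; Jump process; Lévy process; Minimax lower bound; Optimal design; Stable law

## 1. Introduction

Models for financial prices often combine two kinds of variation: incessant small movements, and occasional jumps caused by news. Chen, Delaigle and Hall (2010) represented the first by a symmetric $\alpha$-stable process and the second by a compound Poisson process with unknown jump distribution. They showed that separating the two is a severely ill-posed deconvolution problem. Suppose the jump characteristic function is $O(|u|^{-\beta})$, and $n$ increments of fixed length are observed. Then the jump intensity and jump distribution can be estimated at rate $(\log n)^{-\beta/\alpha}$, and no faster.

Those authors also observed that financial samples can often be enlarged by extending the period or refining the scale. The statistician therefore has some control over the observation times. This raises the question of how much of the difficulty belongs to the model, and how much to the way it is sampled.

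We answer the question by fixing only the number $n$ of observations. We compare three kinds of design:

- A *regular* design is an equally spaced grid with the best possible step.
- A *sequential* design chooses each new, later time in the light of the data so far.
- A *retrospective* design may also go back. It can, for example, bisect an interval that seems to contain a jump, as one could when querying an archive of prices.

The answer depends sharply on whether the stable part is Gaussian. If $\alpha<2$, the estimators of Chen et al. (2010), applied on a suitable regular grid, have polynomial rates that no design can improve. The exception is the drift when $\alpha<1$, which can be found with arbitrary accuracy. If $\alpha=2$, design matters:

- For the jump intensity and jump distribution, unequal spacing gains a power of $n$ over every regular grid.
- Sequential adaptation gains nothing further.
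- Retrospective adaptation is worth exactly a factor of order $\log n$ in sample size.
- The drift can be estimated root-$n$ consistently from an unequally spaced design, but from no regular one.

The main difficulty in the lower bounds is that retrospective observations are neither independent nor typical, because the design can search for informative intervals. In the Gaussian case we handle this by a convexity property of the likelihood that holds for *every* interval length and *every* value of the increment. Since it holds pointwise, it is unaffected by how the intervals were selected.

Earlier work largely takes the sampling scheme as given. Logarithmic rates at a fixed interval were obtained by Neumann and Reiss (2009) and Gugushvili (2012). Regular grids with shrinking or arbitrary step were treated by Kappus and Reiss (2010), Comte and Genon-Catalot (2011), Nickl et al. (2016) and Duval and Mariucci (2021), and prescribed irregular grids by Kappus (2018). In that second group of papers the Lévy measure is down-weighted near the origin, or estimated away from it. The intensity and the normalised jump distribution depend on that neighbourhood, and it determines our rates. For parametric models, the dependence of information on the step was studied by Aït-Sahalia and Jacod (2008) and Duval and Hoffmann (2011). We know of no earlier minimax bounds for the present problem that range over designs.

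Our estimators use several existing ideas. The regression method is that of Chen et al. (2010); see also Belomestny and Reiss (2006). Thresholding of Gaussian increments follows Mancini (2009). Distributing a budget over a telescoping sum, with extrapolation to remove bias, comes from multilevel Monte Carlo (Giles, 2008; Lemaire and Pagès, 2017). That adaptivity can remove a logarithmic factor is known for sparse Gaussian sequences (Haupt et al., 2011; Castro, 2014). There each measurement carries fresh noise, whereas here all measurements are made on one path.

Section 2 describes the model, designs and estimators. Section 3 gives the rates and establishes their optimality. Proofs are in the Appendix.

## 2. Model and methodology

### 2.1. Lévy process model

Let $L$ be a Lévy process with $L_0=0$ and $E\exp(\mathrm iuL_s)=\exp\{s\psi(u)\}$, where
$$\psi(u)=\mathrm iub-c|u|^\alpha+\lambda\{\chi(u)-1\},\qquad 0<\alpha\le2. \tag{2.1}$$
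Here $\chi$ is the characteristic function of a jump $Z$. Its distribution function is $F$, and its density, when it exists, is $f$. Write $\nu=\lambda\,dF$ and $\nu(G)=\int G\,d\nu$.

Fix $\beta>0$, $\eta\in(0,1)$ and $B>1$. Let $\mathcal C$ be the class of models (2.1), with the given $\alpha$, for which
$$|b|\le B,\quad c,\lambda\in[B^{-1},B],\quad E|Z|^\eta\le B,\quad |\chi(u)|\le B(1+|u|)^{-\beta}. \tag{2.2}$$
This is the ordinary smooth setting of Chen et al. (2010). Statements about $f$ always assume $\beta>1$, so that $f$ is bounded and continuous.

The letter $C$ denotes constants depending only on $\alpha,\beta,\eta,B$ and on fixed auxiliary functions. The letter $\kappa$ denotes a sufficiently small positive constant of the same kind.

For $0<h\le1$ put
$$m(h)=h\int_0^{1/h}(1+u)^{-\beta}\,du.$$
Then $m(h)/h$ is decreasing, and $m(h)\ge C^{-1}\max(h,h^\beta)$. Esseen's concentration inequality (Petrov, 1995, Chapter 1) states that $\sup_yP(y\le Z\le y+h)\le Ch\int_{|u|\le1/h}|\chi|$. Hence
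$$\sup_yP(y\le Z\le y+h)\le Cm(h). \tag{2.3}$$
For large $N$, let $h(N)$ solve $Nh^{2\beta+2}=m(h)$. Thus
$$h(N)\asymp\begin{cases}N^{-1/(\beta+2)}&\text{if }\beta<1,\\ (\log N/N)^{1/3}&\text{if }\beta=1,\\ N^{-1/(2\beta+1)}&\text{if }\beta>1.\end{cases} \tag{2.4}$$

### 2.2. Sampling designs

We observe $L_{t_1},\ldots,L_{t_n}$.

- The design is *retrospective* if each $t_i$ is a measurable function of the previous observations and of an auxiliary random element independent of $L$.
- It is *sequential* if, in addition, $t_1<\cdots<t_n$.
- It is *regular* if $t_i=i\Delta$ for a nonrandom $\Delta=\Delta_n$.

Each class contains the next. Designs and estimators may depend on $n,\alpha,\beta,\eta$ and $B$. First-passage times are excluded, since finding them requires continuous observation.

An estimator $\hat\xi$ *attains* the rate $r_n$ if
$$\lim_{A\to\infty}\limsup_{n\to\infty}\ \sup_{\mathcal C}P(|\hat\xi-\xi|>Ar_n)=0. \tag{2.5}$$
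The rate is *optimal* for a class of designs if it is attained within that class and, for some $A>0$,
$$\liminf_{n\to\infty}\ \inf_{\text{design},\,\hat\xi}\ \sup_{\mathcal C}P(|\hat\xi-\xi|>Ar_n)>0. \tag{2.6}$$
For $F$ and $f$ we take $\xi=F(x)$ or $f(x)$, and include $x\in\mathbb R$ in the suprema. Our designs do not depend on $x$.

### 2.3. Regression on a regular grid

Let $\operatorname{Lg}z$ be the principal logarithm of the point nearest to $z$ in the disc of radius $\frac12$ centred at 1. Put
$$h=n^{-1/(2\beta+2\alpha)},\qquad\Delta=\kappa h^\alpha.$$
Let $\tilde X$ be the median, and $\hat\phi$ the empirical characteristic function, of the $n$ increments. Define
$$\hat\psi(u)=\Delta^{-1}\big[\mathrm iu\tilde X+\operatorname{Lg}\{e^{-\mathrm iu\tilde X}\hat\phi(u)\}\big].$$
As in Chen et al. (2010), obtain $\hat b,\hat c,\hat\lambda$ by least squares on $[1/(2h),1/h]$, fitting $bu$ to $\Im\hat\psi(u)$ and $-\lambda-cu^\alpha$ to $\Re\hat\psi(u)$. Set $\hat\chi(u)=1+\hat\lambda^{-1}\{\hat\psi(u)-\mathrm iu\hat b+\hat c|u|^\alpha\}$ and
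$$\hat F(x)=\frac12-\frac1\pi\int_0^{1/h}\Im\{e^{-\mathrm iux}\hat\chi(u)\}\frac{du}u,\qquad \hat f(x)=\frac1\pi\int_0^{1/h}\Re\{e^{-\mathrm iux}\hat\chi(u)\}\,du.$$

### 2.4. Multiscale designs when $\alpha=2$

Put $h_j=2^{-j}$. The finest resolution is $h=h_J$, specified in Theorem 3.2.

**Test functions.** We need functions that ignore small increments and yet account for small jumps. Let $M=\lceil\beta\rceil$, and fix the following infinitely differentiable functions:

- $K$, supported in $[-1,1]$, with integral 1 and vanishing moments of orders $1,\ldots,M+1$;
- $\omega$, supported in $[-2,2]$ and equal to 1 on $[-1,1]$;
- $\omega_0,\ldots,\omega_M$, supported in $[2,3]$, with $\int y^l\omega_i(y)\,dy=I(l=i)$ for $0\le l\le M$.

For a smooth bounded function $S$ define
$$\mathcal NS=(1-\omega)S+\sum_{i=0}^M\omega_i\int y^i\omega(y)S(y)\,dy.$$
Then $\mathcal NS$ vanishes on $[-1,1]$, and $\mathcal NS-S$ is orthogonal to polynomials of degree at most $M$. For $x\in(-\infty,\infty]$ put
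$$S_j(y)=\int_{y-x/h_j}^\infty K,\qquad H_j(y)=(\mathcal NS_j)(y/h_j),$$
and let $G_0=H_0$ and $G_j=H_j-H_{j-1}$ for $j\ge1$.

**Intensity, distribution and density.** Let $R=2M+2$ and $\gamma_r=(-1)^{r-1}\binom Rr/r$. These weights satisfy
$$\sum_{r=1}^R\gamma_rr^l=I(l=1),\qquad1\le l\le R. \tag{2.7}$$
Put
$$\Delta_j=\frac{\kappa\,h^{1/2}h_j^{3/2}}{\log n},\qquad n_j=\lfloor\kappa n(h/h_j)^{1/4}\rfloor. \tag{2.8}$$
For $0\le j\le J$ and $1\le r\le R$, observe $n_j$ successive increments of length $r\Delta_j$. This is a nonrandom design with at most $n$ observations. Let $\bar G_{jr}$ be the average of $G_j$ over those increments, and define
$$\hat\nu(x)=\sum_{j=0}^J\Delta_j^{-1}\sum_{r=1}^R\gamma_r\bar G_{jr},\qquad\hat\lambda=\hat\nu(\infty),\qquad\hat F(x)=\hat\nu(x)/\hat\lambda. \tag{2.9}$$
To estimate $f(x)$, keep only the term $j=J$, replace $G_J$ by
$$G^*(y)=\{\mathcal NK(\cdot-x/h)\}(y/h),$$
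and divide by $h\hat\lambda$.

The *regular version* of these estimators takes $\Delta_j=\Delta_J$ and $n_j=\lfloor n/R^2\rfloor$ for all $j$, and uses the same increments at every level. It needs only a regular grid with step $\Delta_J$.

**Drift.** Let $\delta=\min(\beta,\frac12)$ and $l_0=\lceil6/\delta\rceil$. Take a smooth complex function $w$, supported in $[\frac12,1]$, such that $\int(\mathrm iv)^lw(v)\,dv=I(l=1)$ for $0\le l<l_0$. Put
$$w_*(v)=w(v)-4w(2v),\qquad W_0=w,\qquad W_j(u)=h_j^2w_*(h_ju)\quad(j\ge1).$$
In place of (2.8), observe $n_j=\lfloor\kappa nh_j^{\delta/4}\rfloor$ increments of length $\Delta_j=\kappa h_j^{2+\delta/2}$. With $\hat\phi_j$ their empirical characteristic function, set
$$\hat b=\Re\sum_{j=0}^J\Delta_j^{-1}\int W_j(u)\operatorname{Lg}\hat\phi_j(u)\,du. \tag{2.10}$$

### 2.5. A retrospective design when $\alpha=2$

Most increments contribute nothing to (2.9), because $G_j$ vanishes on $[-h_j,h_j]$. A retrospective design can avoid paying for most of them.

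Choose an integer $D$ with $2^D\asymp\log n$. In the design (2.8), replace each interval of length $r\Delta_j$ by a *block* of length $2^Dr\Delta_j$, and observe the increment over the block. Regard its dyadic subintervals as a binary tree, whose leaves have length $r\Delta_j$.

Call an interval *quiet* if its increment is at most $h_j/2$ in absolute value. Starting from the block, process each interval that has been reached and is not a leaf as follows.

- If it is not quiet, split it.
- If it is quiet, split it with probability $\frac14$, using an independent coin.

A split costs one observation, at the midpoint, and reaches both halves.

Let $X_I$ be the increment over a leaf $I$, and $Q(I)$ the number of its quiet proper ancestors. For each block form the Horvitz–Thompson (1952) sum
$$V=\sum_{\text{leaves }I\text{ reached}}4^{Q(I)}G_j(X_I). \tag{2.11}$$
In (2.9), replace $\bar G_{jr}$ by the average of $2^{-D}V$ over the $n_j$ blocks, and do likewise for $G^*$. If more than $n$ observations would be needed, stop and report zero.

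## 3. Theoretical properties

### 3.1. Properties of the estimators

The first result is a rescaling of the argument of Chen et al. (2010).

**Theorem 3.1.** *Let $0<\alpha\le2$ and $h=n^{-1/(2\beta+2\alpha)}$. The estimators of $b$, $c$, $\lambda$, $F$ and $f$ in Section 2.3 attain the respective rates*
$$h^{\beta+1},\qquad n^{-1/2},\qquad h^\beta,\qquad h^\beta,\qquad h^{\beta-1}.$$
*For $F$ and $f$ this holds also in the supremum norm.*

If $\alpha<1$, then $L_\Delta/\Delta\to b$ in probability as $\Delta\to0$, uniformly over $\mathcal C$. A single observation then determines $b$ with any prescribed accuracy, so we consider the drift only for $\alpha\ge1$.

**Theorem 3.2.** *Let $\alpha=2$.*

(i) *With $h\asymp(\log n/n)^{1/(2\beta+2)}$, the regular version of (2.9) attains the rate $h^\beta$ for $\lambda$ and $F$. If $\beta>1$ and $h\asymp h(n/\log n)$, it attains the rate $h^{\beta-1}$ for $f$.*

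(ii) *With $h\asymp h(n/\log n)$, the multiscale estimators (2.9) attain the rate $h^\beta$ for $\lambda$ and $F$.*

(iii) *With $h\asymp h(n)$, the estimators of Section 2.5 attain the rate $h^\beta$ for $\lambda$ and $F$ and, if $\beta>1$, the rate $h^{\beta-1}$ for $f$.*

(iv) *With $h\asymp n^{-1/(2\beta+2)}$, the estimator (2.10) attains the rate $n^{-1/2}$ for $b$.*

Proofs are given in Appendices A.1–A.3.

### 3.2. Optimality

In the next two theorems $B$ exceeds a constant depending only on $\beta$ and $\eta$.

**Theorem 3.3** (*Non-Gaussian stable part*). *Let $0<\alpha<2$. The optimal rates are the same for regular, sequential and retrospective designs. They are:*

- *$n^{-\beta/(2\beta+2\alpha)}$ for $\lambda$ and $F$;*
- *$n^{-(\beta-1)/(2\beta+2\alpha)}$ for $f$, if $\beta>1$;*
- *$n^{-(\beta+1)/(2\beta+2\alpha)}$ for $b$, if $\alpha\ge1$;*
- *$n^{-1/2}$ for $c$.*

**Theorem 3.4** (*Gaussian stable part*). *Let $\alpha=2$, and let $h(\cdot)$ be as at (2.4). The optimal rates are as follows.*

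| Target | Regular | Sequential | Retrospective |
|---|---|---|---|
| $\lambda$, $F$ | $(\log n/n)^{\beta/(2\beta+2)}$ | $h(n/\log n)^\beta$ | $h(n)^\beta$ |
| $f$ ($\beta>1$) | $(\log n/n)^{(\beta-1)/(2\beta+1)}$ | $(\log n/n)^{(\beta-1)/(2\beta+1)}$ | $n^{-(\beta-1)/(2\beta+1)}$ |
| $b$ | $n^{-(\beta+1)/(2\beta+4)}$ | $n^{-1/2}$ | $n^{-1/2}$ |
| $c$ | $n^{-1/2}$ | $n^{-1/2}$ | $n^{-1/2}$ |

*The sequential rates are attained by nonrandom designs.*

The upper bounds are contained in Theorems 3.1 and 3.2. The lower bounds are proved in Appendices A.4 and A.5, at $x=1$ for $F$ and at $x=0$ for $f$. In the regular column, the step depends on the target.

**Remark 1** (*The discontinuity at $\alpha=2$*). Suppose $\beta>1$. As $\alpha\uparrow2$, the retrospective exponent for $\lambda$ tends to $\beta/(2\beta+4)$, but at $\alpha=2$ it equals $\beta/(2\beta+1)$. At a fixed sampling interval the Gaussian case has the slowest rate. Under optimal design it has a faster rate than every $\alpha\in(\frac12,2)$.

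The reason is that a non-Gaussian stable process has jumps of its own at every scale, and these cannot be told apart from the Poisson jumps. Brownian motion only makes small jumps expensive to find. Inequality (A.12) quantifies the expense. For the hypotheses used there, $n$ observations chosen in any way yield no more chi-squared divergence than an exact count of the perturbed jumps, of size at most $h$, over a period of length $nh^2$.

**Remark 2** (*Scope*). We do not treat adaptation to unknown $\alpha$ or $\beta$, or measurement error. When $\alpha=2$, the rates for $F$ and $f$ are worst-case pointwise rates, and we do not claim them in the supremum norm. The lower bounds remain valid under any further restriction on the design, such as a minimum gap or a maximum span.

## Appendix. Proofs

All $O$ and $O_p$ bounds are uniform over $\mathcal C$ and $x$, and $n$ is sufficiently large.

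### A.1. Proof of Theorem 3.1

Let $\phi=e^{\Delta\psi}$. Choose $\kappa$ so that $\Delta|\psi(u)-\mathrm iub|\le1/10$ for $|u|\le1/h$, and $P(|L_\Delta-b\Delta|>h/10)\le1/4$.

With probability tending to 1, $|\tilde X-b\Delta|\le h/10$. On that event $|\Delta\psi(u)-\mathrm iu\tilde X|\le1/5$ for $|u|\le1/h$. Since $\operatorname{Lg}$ has Lipschitz constant 2, it follows that
$$|\hat\psi(u)-\psi(u)|\le2\Delta^{-1}|\hat\phi(u)-\phi(u)|,\qquad|u|\le1/h.$$
Moreover,
$$E|\hat\phi(u)-\phi(u)|^2=\frac{1-|\phi(u)|^2}n\le\frac{C\Delta}n\{|u|^\alpha+\min(1,|u|^\eta)\}. \tag{A.1}$$
Consequently
$$\int_0^{1/h}|\hat\psi-\psi|\,\frac{du}u=O_p\{(n\Delta)^{-1/2}h^{-\alpha/2}\}=O_p(h^\beta). \tag{A.2}$$

After the substitution $u=v/h$, each regression has fixed, linearly independent regressors on $[\frac12,1]$. Therefore
$$h^{-1}|\hat b-b|+h^{-\alpha}|\hat c-c|+|\hat\lambda-\lambda|\le C\int_{1/(2h)}^{1/h}(|\hat\psi-\psi|+|\chi|)\frac{du}u=O_p(h^\beta). \tag{A.3}$$
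This gives the first three rates, since $h^{\alpha+\beta}=n^{-1/2}$.

Next,
$$\hat\lambda(\hat\chi-\chi)=\hat\psi-\psi-\mathrm iu(\hat b-b)+|u|^\alpha(\hat c-c)+(\lambda-\hat\lambda)(\chi-1).$$
By (A.2) and (A.3), the terms other than the last contribute $O_p(h^\beta)$ to $\sup|\hat F-F|$. So does the last, because
$$\int_0^{1/h}\Im[e^{-\mathrm iux}\{\chi(u)-1\}]\frac{du}u$$
is uniformly bounded. To see this, use $|\chi(u)-1|\le Cu^\eta$ on $[0,1]$, and use (2.2) and boundedness of the sine integral on $[1,1/h]$. The truncation error in the inversion formula is at most $\int_{1/h}^\infty|\chi|\,du/u\le Ch^\beta$.

Finally, if $\beta>1$,
$$\sup|\hat f-f|\le\int_0^{1/h}|\hat\chi-\chi|+\int_{1/h}^\infty|\chi|=O_p(h^{\beta-1}).\qquad\square$$

### A.2. Proof of Theorem 3.2(i)–(iii)

In each case $h$ decreases polynomially in $n$, and both $h$ and $h^\beta$ exceed $n^{-1/2}$.

**Step 1: approximation.** Suppose $\Upsilon$ has total variation at most $C$, is supported in an interval of length at most $C$, and is orthogonal to polynomials of degree at most $M$. Its Fourier transform is then bounded by $C\min(|v|^{M+1},|v|^{-1})$. Since $\nu$ has no atoms, Parseval's identity and (2.2) give
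$$\Big|\int\Upsilon(y/h)\,\nu(dy)\Big|\le Ch^\beta\int\min(|v|^{M+1},|v|^{-1})\,|v|^{-\beta}\,dv\le Ch^\beta.$$
Both $S_J-I_{(-\infty,x/h]}$ and $\mathcal NS_J-S_J$ are of this type. Hence
$$\sum_{j=0}^J\nu(G_j)=\nu(H_J)=\lambda F(x)+O(h^\beta). \tag{A.4}$$
If $\beta>1$, Fourier inversion gives
$$\Big|\int K\Big(\frac{y-x}h\Big)\nu(dy)-h\lambda f(x)\Big|\le Ch\int|\chi(u)|\min(1,|hu|^{M+2})\,du\le Ch^\beta.$$
The correction made by $\mathcal N$ is again of the above type, so $\nu(G^*)=h\lambda f(x)+O(h^\beta)$.

**Step 2: one level.** The function $G=G_j$ vanishes on $[-h_j,h_j]$ and satisfies $\|G^{(l)}\|_\infty\le C_lh_j^{-l}$. For $j\ge1$ it is supported in two intervals of length $O(h_j)$. The same is true of $G^*$ with $j=J$.

We claim that, if $n^{-2}\le\Delta\le\kappa h_j^2/\log n$ and $1\le r\le R$, then
$$EG(L_{r\Delta})^2\le C\Delta\,m(h_j), \tag{A.5}$$
$$\Big|\Delta^{-1}\sum_r\gamma_rEG(L_{r\Delta})-\nu(G)\Big|\le Ch_j^\beta(\Delta/h_j^2)^R+Cn^{-2}. \tag{A.6}$$

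Let $Y$ be the Brownian part of $L$, including the drift. For small $\kappa$,
$$P(|Y_s|>h_j/4)\le n^{-5},\qquad s\le R\Delta. \tag{A.7}$$
Thus the event that no jump occurs contributes $O(n^{-5})$ to each expectation. A jump occurs with probability $O(\Delta)$. Given that it does, condition on everything except the size of the first jump. By (2.3), the increment lies in the support of $G$ with probability $O\{m(h_j)\}$; for $j=0$ this is trivial. This proves (A.5).

For $j=0$, the function $s\mapsto EG(L_s)$ vanishes at zero and has derivative $\nu(G)$ there. Its $(R+1)$th derivative is bounded by $\|\mathcal A^{R+1}G\|_\infty\le C$, where $\mathcal A$ is the generator of $L$. Taylor's formula and (2.7) give (A.6).

For $j\ge1$, put $\psi_*=\psi-\lambda\chi$. The law of $L_s$, restricted to the event that a jump occurs, has Fourier transform
$$\Phi(s)=e^{s\psi}-e^{s\psi_*}.$$
Here $\Phi(0)=0$ and $\Phi'(0)=\lambda\chi$. For $z$ on the segment joining $\psi_*$ to $\psi$, we have $\Re z\le-cu^2$ and $|z|\le C(1+u^2)$. Differentiating $z^{R+1}e^{sz}$ along this segment gives
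$$|\Phi^{(R+1)}(s)|\le C|\chi(u)|(1+u^2)^R,\qquad s\le1.$$
By (2.7),
$$\Big|\Delta^{-1}\sum_r\gamma_r\Phi(r\Delta)-\lambda\chi(u)\Big|\le C\Delta^R(1+|u|)^{2R-\beta}.$$
The Fourier transform of $G$ is bounded by $Ch_j(1+h_j|u|)^{-2R-2}$. Parseval's identity now yields (A.6).

**Step 3: parts (i) and (ii).** In both designs $\Delta_j/h_j^2\le(h/h_j)^{1/2}$. By (A.4) and (A.6), the bias of $\hat\nu(x)$ is at most
$$Ch^\beta+C\sum_j\{h_j^\beta(h/h_j)^{M+1}+n^{-2}\}\le Ch^\beta.$$
For the multiscale design, (A.5) and the bound $m(h_j)\le m(h)h_j/h$ give
$$\operatorname{var}\hat\nu(x)\le C\sum_j\frac{m(h_j)}{n_j\Delta_j}\le\frac{Cm(h)\log n}{nh^2}\sum_j(h/h_j)^{1/4}\le\frac{Cm(h)\log n}{nh^2}. \tag{A.8}$$
This is $O(h^{2\beta})$ when $h\asymp h(n/\log n)$. Since $\lambda\ge B^{-1}$, part (ii) follows.

In the regular version the sum over $j$ telescopes to $H_J$, and $EH_J(L_{r\Delta_J})^2\le C\Delta_J$ by (A.7). Hence
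$$\operatorname{var}\hat\nu(x)\le C\log n/(nh^2),$$
which proves the first assertion of (i).

For the second assertion, (A.5) and (A.6) show that $\nu(G^*)$ is estimated with error $O_p(h^\beta)$. On the same grid, $\hat\lambda-\lambda=O_p(h^{\beta-1/2})$. Division by $h\hat\lambda$ gives the rate $h^{\beta-1}$.

**Step 4: part (iii).** Consider one block, of length $s=2^Dr\Delta_j\le C\min(h_j^2,h^{1/2})$. Given the path, a leaf $I$ is reached with probability $4^{-Q(I)}$. Thus
$$E(2^{-D}V)=EG_j(L_{r\Delta_j}),$$
and the bias is the same as in Step 3.

For any interval $I$ in the tree, let $Q^*(I)$ count the intervals, among $I$ and its ancestors, over which the increment of $Y$ exceeds $h_j/4$ in absolute value. By considering the deepest of them, and using $s\le Ch_j^2$, we obtain
$$E4^{Q^*(I)}\le1+\sum_{d\ge0}4^{d+1}P(|Y_{s2^{-d}}|>h_j/4)\le1+C\sum_{d\ge0}4^de^{-2^d/C}\le C. \tag{A.9}$$

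*Cost.* In a block without jumps, an interval $I$ at depth $d$ is reached and split with probability at most $4^{-d-1}E4^{Q^*(I)}$. There are $2^d$ such intervals, so the expected number of splits is bounded. Blocks with jumps add at most $\lambda s2^D=o(1)$ to this expectation.

For small $\kappa$, the expected total cost is therefore at most $n/2$. Block costs are independent and at most $2^D$, so the total cost has variance $O(n\log n)$. The budget is exceeded with probability tending to zero, and we may analyse the procedure without stopping.

*Variance.* We show that $EV^2\le Cs\,m(h_j)$. Always $|V|\le C8^D$.

Let $\Omega$ be the event that the increment of $Y$ over every leaf is at most $h_j/4$ in absolute value. By (A.7), its complement contributes $O(2^{7D}n^{-5})$, which is negligible. On $\Omega$, only leaves containing a jump can contribute to $V$. Given $Y$ and the jump times, each such leaf has $G_j(X_I)\ne0$ with probability at most $Cm(h_j)$.

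It follows that blocks with two or more jumps contribute at most $C2^{7D}s^2m(h_j)=o\{s\,m(h_j)\}$.

Suppose there is exactly one jump $Z$, in leaf $I$, and that $G_j(X_I)\ne0$. On $\Omega$ this implies $|Z|>3h_j/4$. Every quiet ancestor of $I$ is then counted by $Q^*(I)$. Averaging over the coins,
$$E(V^2\mid L)=4^{Q(I)}G_j(X_I)^2\le4^{Q^*(I)}G_j(X_I)^2.$$
Integrate first over $Z$, using (2.3), and then over $Y$, using (A.9). The contribution is at most $Cs\,m(h_j)$, as required.

Hence $\operatorname{var}(2^{-D}V)\le C2^{-D}\Delta_jm(h_j)$. Compared with (A.5), this removes the factor $\log n$ from (A.8). The same argument applies to $G^*$. Taking $h\asymp h(n)$ proves (iii). $\square$

### A.3. Proof of Theorem 3.2(iv)

Since $\sum_jW_j(u)=h^2w(hu)$, the moment conditions on $w$ give
$$\sum_j\int W_j\psi=b+\lambda h\int w(v)\chi(v/h)\,dv=b+O(n^{-1/2}).$$
Let $\phi_j=e^{\Delta_j\psi}$. For small $\kappa$ we have $|\Delta_j\psi|\le1/5$ on the support of $W_j$, and there
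$$\operatorname{Lg}\hat\phi_j=\Delta_j\psi+(\hat\phi_j-\phi_j)/\phi_j+O(|\hat\phi_j-\phi_j|^2).$$
By (A.1) and $\int|W_j|\le Ch_j$, the total contribution of the quadratic terms has expected modulus at most
$$C\sum_j(h_jn_j)^{-1}\le Cn^{-1}h^{-1-\delta/4}\le Cn^{-1/2}.$$

The linear terms are independent and centred. The one at level 0 has variance $O(n^{-1})$. At level $j\ge1$ the variance is $v_j/(n_j\Delta_j^2)$, where
$$v_j=\iint W_j(u)\overline{W_j(v)}\,\big[\exp\{2c\Delta_juv+\Delta_j\Gamma(u,v)\}-1\big]\,du\,dv$$
and $\Gamma(u,v)=\int(e^{\mathrm iuz}-1)(e^{-\mathrm ivz}-1)\,\nu(dz)$.

Put $T(y)=\int W_j(u)e^{\mathrm iuy}du$. Expand $e^{2c\Delta_juv}$ in its power series, and write $e^{\Delta_j\Gamma}=1+\Delta_j\Gamma+O(\Delta_j^2)$. This gives
$$v_j=\sum_{l\ge1}\frac{(2c\Delta_j)^l}{l!}|T^{(l)}(0)|^2+\Delta_j\sum_{l\ge0}\frac{(2c\Delta_j)^l}{l!}\int|T^{(l)}(z)-T^{(l)}(0)|^2\nu(dz)+O(h_j^2\Delta_j^2).$$
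All moments of $w_*$ of order less than $l_0$ vanish, so $T^{(l)}(0)=0$ for $l<l_0$. Integration by parts gives
$$|T^{(l)}(y)|\le C(l+1)h_j^{1-l}(1+|y|/h_j)^{-1}.$$
By (2.3), $\int(1+|z|/h_j)^{-2}\nu(dz)\le Cm(h_j)\le Ch_j^\delta$. Therefore
$$v_j\le Ch_j^2\{(\Delta_j/h_j^2)^{l_0}+\Delta_jh_j^\delta+\Delta_j^2\}\le Ch_j^{2+\delta}\Delta_j.$$
The variance at level $j$ is thus at most $Ch_j^{\delta/4}/n$, and the sum over $j$ is $O(n^{-1})$. $\square$

### A.4. Proof of Theorem 3.3

We use the two-point method (Tsybakov, 2009, Theorem 2.2). It gives (2.6) if, for each design, there are two models in $\mathcal C$ with the following properties. Their targets differ by at least $r_n/C$, and the laws of the data have uniformly bounded Kullback–Leibler (KL) or chi-squared divergence. For independent, identically distributed data it also suffices that the squared Hellinger distance per observation is $O(n^{-1})$.

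**The likelihood of an arbitrary design.** Let $p_s$ be the density of $L_s$, which is positive and continuous. Condition on the auxiliary randomness. We may assume the observation times are positive and distinct, since a redundant observation can be replaced by a new one that is then ignored.

By the Markov property, an observation beyond all previous times has conditional density of the form $p_s(x)$. An observation inside an interval of length $s$ and increment $x$ has the bridge density
$$p_{s'}(x')\,p_{s-s'}(x-x')/p_s(x).$$
The product of these densities telescopes. The joint density of the data is therefore
$$\mathcal L=\prod_{i=1}^np_{s_i}(x_i), \tag{A.10}$$
where $s_i$ and $x_i$ are the lengths and increments of the final $n$ intervals.

**Lemma A.1.** *If two models satisfy $|\log\{\tilde p_s(x)/p_s(x)\}|\le\zeta\le1$ for all $s$ and $x$, then the KL divergence is at most $Cn\zeta^2$ for every retrospective design.*

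*Proof.* Each conditional log-likelihood ratio is bounded by $3\zeta$. Each conditional divergence is therefore at most $(e^{3\zeta}-1)^2$. Apply the chain rule. $\square$

**The hypotheses.** Let $\mathrm{Ca}_N(x)=N/\{\pi(N^2+x^2)\}$ be the Cauchy density. Let $v_\beta$ be the density with characteristic function $(1+u^2)^{-\beta/2}$. The base model has $b=0$, $c=\frac12$, and jump measure with density
$$\nu_0=\mathrm{Ca}_1+v_\beta.$$
Write $\psi_0$, $F_0$ and $f_0$ for its exponent, jump distribution and jump density.

Let $k$ be a smooth probability density supported in $[-1,1]$, with $k(0)>0$ and mean $\mu$. For $\theta\ge0$ put
$$\psi_\theta(u)=\psi_0(u)+\theta\int(e^{\mathrm iuhz}-1-\mathrm iuhz)\,k(z)\,dz. \tag{A.11}$$
This adds compensated jumps with density $k_h=h^{-1}k(\cdot/h)$ at rate $\theta$. We compare $\theta=0$ with $\theta=\epsilon=h^\beta$.

The Fourier transform of $\epsilon k_h$ is bounded by $Ch^\beta(1+h|u|)^{-\beta}\le C(1+|u|)^{-\beta}$. Both models therefore lie in $\mathcal C$ when $B$ is large. The targets change as follows:

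- $\lambda$ changes by $\epsilon$;
- $F(1)$ changes by $\epsilon\{1-F_0(1)\}/(2+\epsilon)\asymp h^\beta$;
- $f(0)$ changes by $\epsilon\{k(0)/h-f_0(0)\}/(2+\epsilon)\asymp h^{\beta-1}$, if $\beta>1$;
- $b$ changes by $-\mu h^{\beta+1}$.

We take $\mu\ne0$ when the target is $b$, and $k$ even otherwise.

The transition densities satisfy $\partial_\theta p_s^\theta=A_sp_s^\theta$, where
$$A_sp(x)=s\int\{p(x-hz)-p(x)+hz\,p'(x)\}\,k(z)\,dz.$$
The operator $A_s$ commutes with convolution. Hence a bound of the form $|A_s^lp|\le\text{const}\cdot p$ is inherited by the convolution of $p$ with any probability measure.

**Completion of the proof.** Let $g_s$ be the density of the stable part. For $\alpha<2$, the classical tail expansions (Zolotarev, 1986, Chapter 2) give
$$g_1(x)\asymp(1+|x|)^{-1-\alpha},\qquad|g_1^{(l)}(x)|\le C(1+|x|)^{-l}g_1(x),\quad l=1,2.$$
We claim that $|A_sg_s|\le Ch^\alpha g_s$ for all $s$. By scaling, it suffices to take $h=1$.

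For $s\ge1$, Taylor's formula gives
$$|A_sg_s(x)|\le s\sup_{|y|\le1}|g_s''(x+y)|\le Cs^{1-2/\alpha}g_s(x)\le Cg_s(x).$$
For $s<1$ we have $sg_s\le g_s$ and
$$s\,(k*g_s)(x)\le Cs(1+|x|)^{-1-\alpha}\le Cg_s(x).$$
The remaining term is present only when $\mu\ne0$, and hence only when $\alpha\ge1$. It satisfies $s|g_s'|\le Cs^{1-1/\alpha}g_s\le Cg_s$. This proves the claim.

Thus $|\partial_\theta\log p_s^\theta|\le Ch^\alpha$. By Lemma A.1, the KL divergence is at most $Cnh^{2\beta+2\alpha}$ for every design. Taking $h=n^{-1/(2\beta+2\alpha)}$ gives the bounds for $\lambda$, $F$, $f$ and $b$.

For $c$, the bound $|xg_1'(x)|\le Cg_1(x)$ implies $|\partial_c\log p_s|\le C$ near $c=\frac12$. Change $c$ by $n^{-1/2}$ and apply Lemma A.1. $\square$

### A.5. Proof of Theorem 3.4

We keep the hypotheses (A.11). Now $g_s$ is the $N(0,s)$ density, and $k$ is even until Step 4.

The density $v_\beta$ is a normal variance mixture with gamma mixing law of shape $\beta/2$. Hence, for $|x|\le h\le\frac12$,
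$$v_\beta(x)\ge C^{-1}\int_{h^2}^1t^{(\beta-3)/2}\,dt\ge C^{-1}m(h)/h.$$
We can therefore choose $a\asymp m(h)$ with $ak_h\le\nu_0$. The model with parameter $\theta$ is then the sum of two independent processes. One does not depend on $\theta$. The other is compound Poisson, with jump density $k_h$ and rate
$$\rho=a+\theta.$$
Put $\Lambda=\log(1/h)$ and $s_*=48^2h^2/\Lambda$. Write $\ell(\theta)=\log p_s^\theta(x)$.

**Lemma A.2.** *For small $h$, all $\theta\ge0$ and all $x$:*

(a) *$\ell'\ge-h^2/2$ for all $s>0$;*

(b) *$\rho\ell''+\ell'+s\ge0$ for all $s>0$;*

(c) *$|\ell'|\le Ch^{3/2}$ and $|\ell''|\le Ch^3$ for all $s\ge s_*$.*

*Proof.* (a) The density $p=p_s^\theta$ is a location mixture of $g_s$. So $p(x)e^{x^2/(2s)}$ is a Laplace transform, and is log-convex. By the inequality between arithmetic and geometric means,
$$\tfrac12\{p(x+y)+p(x-y)\}\ge p(x)\,e^{-y^2/(2s)}.$$
Since $k$ is even, $\ell'=A_sp/p\ge s\{e^{-h^2/(2s)}-1\}\ge-h^2/2$.

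(b) Condition on the number of jumps of the second process. This shows that $e^{\rho s}p_s^\theta(x)$ is a power series in $\rho$ with nonnegative coefficients. Its logarithm is therefore convex in $\log\rho$, which is (b).

(c) The density $p_s^\theta$ is the convolution of a probability measure with
$$\bar p_s=e^{-s}(g_s+q_s),\qquad q_s=\sum_{N\ge1}\frac{s^N}{N!}\,g_s*\mathrm{Ca}_N.$$
We first record two properties of $q_s$. For $l\le4$ and $|y|\le1$,
$$q_s(x)\ge\frac s{\pi(1+s+x^2)},\qquad|q_s^{(l)}(x+y)|\le C(1+s)^{-l}q_s(x). \tag{$*$}$$
The first follows from the term $N=1$ and Jensen's inequality. The second follows, for $s\le1$, from $|\mathrm{Ca}_N^{(l)}(x+y)|\le CN^{-l}\mathrm{Ca}_N(x)$. For $s>1$, use also
$$\frac{N^{-l}}{N!}\,\mathrm{Ca}_N\le\frac C{(N+l)!}\,\mathrm{Ca}_{N+l}$$
and shift the index of summation.

Next we show that, for $s\ge s_*$, $|y|\le2h$ and $l=2,4$,
$$|\bar p_s^{(l)}(x+y)|\le Ch^{-1/2}s^{-l/2}\,\bar p_s(x). \tag{$**$}$$
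The term $q_s$ is covered by $(*)$. For the Gaussian term put $z=x/\sqrt s$ and $z'=(x+y)/\sqrt s$. Then $|z-z'|\le\sqrt\Lambda/24$, and
$$|g_s^{(l)}(x+y)|\le Cs^{-l/2}(1+|z'|)^4g_s(x+y).$$
If $|z|\le6\sqrt\Lambda$, then $g_s(x+y)\le e^{\Lambda/4}g_s(x)=h^{-1/4}g_s(x)$ and $(1+|z'|)^4\le Ch^{-1/4}$. If $|z|>6\sqrt\Lambda$, then
$$(1+|z'|)^4g_s(x+y)\le Cs^{-1/2}e^{-z^2/3}\le\frac{Cs^{-1/2}h^6}{1+z^2}\le\frac{Cs}{(1+s)(1+z^2)}\le Cq_s(x),$$
where we used $s\ge h^4$ and $(*)$. This proves $(**)$.

Taylor's formula and $(**)$ give $|A_s\bar p_s|\le Ch^{3/2}\bar p_s$ and $|A_s^2\bar p_s|\le Ch^{7/2}\bar p_s$. These bounds pass to $p=p_s^\theta$. Since $\ell'=A_sp/p$ and $\ell''=A_s^2p/p-(\ell')^2$, part (c) follows. $\square$

**Step 1: retrospective designs, for $\lambda$, $F$ and $f$.** For small $h$ and $a\le\rho\le1$, we have
$$\rho\ell''+\ell'+h^2\ge0\qquad\text{for every }s>0\text{ and every }x.$$
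For $s\le s_*$ this follows from (b), because $s_*\le h^2$. For $s>s_*$, parts (a) and (c) bound the left-hand side below by $h^2/2-Ch^3$.

Thus $\ell+h^2\rho$ is convex in $\log\rho$. By (A.10), so is $\log\mathcal L_\rho+nh^2\rho$, for every design and every possible data set.

Take $\rho_0=a$, $\rho_1=a+\epsilon$ and $\rho_2=\rho_1^2/\rho_0$. These tend to zero, because $\epsilon\le Ca$ and $a\to0$. Their logarithms are equally spaced, and $\rho_0+\rho_2-2\rho_1=\epsilon^2/a$. Convexity gives the pointwise inequality
$$\mathcal L_{\rho_1}^2/\mathcal L_{\rho_0}\le\mathcal L_{\rho_2}\exp(nh^2\epsilon^2/a).$$
Since $\mathcal L_{\rho_2}$ is a probability density,
$$\int\frac{\mathcal L_{\rho_1}^2}{\mathcal L_{\rho_0}}\le\exp\Big(\frac{nh^2\epsilon^2}a\Big)\le\exp\Big\{\frac{Cnh^{2\beta+2}}{m(h)}\Big\}. \tag{A.12}$$
The chi-squared divergence is therefore bounded when $h=h(n)$. This gives the retrospective lower bounds.

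**Step 2: sequential designs, for $\lambda$, $F$ and $f$.** By the chain rule, the KL divergence is at most $n\sup_s\mathrm{KL}(p_s^\epsilon,p_s^0)$.

For $s\le s_*$, the divergence for one increment is at most that between Poisson laws with means $(a+\epsilon)s$ and $as$. This is at most $s_*\epsilon^2/a$. For $s>s_*$, Lemma A.2(c) bounds it by $C\epsilon^2h^3$, which is smaller. The total is thus at most
$$\frac{Cnh^{2\beta+2}}{m(h)\log(1/h)}.$$
This is bounded when $h=h(n/\log n)$. The resulting bound for $f$ also covers regular designs.

**Step 3: regular designs, for $\lambda$ and $F$.** Let $h=(\log n/n)^{1/(2\beta+2)}$. If $\Delta>s_*$, use the same pair of models. The divergence is at most $Cn\epsilon^2h^3$, which tends to zero.

If $\Delta\le s_*$, compare the jump measures $\nu_0$ and $\nu_0+\epsilon\,\mathrm{Ca}_1(\cdot-1)$. Both $\lambda$ and $F(1)$ change by order $\epsilon$, since $F_0(1)>\frac12$. Even if every jump in $[0,n\Delta]$ is observed, the divergence is at most
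$$n\Delta\epsilon^2\int\frac{\mathrm{Ca}_1(x-1)^2}{\mathrm{Ca}_1(x)}\,dx\le Cns_*\epsilon^2\le C.$$

**Step 4: regular designs, for $b$.** Let $h=n^{-1/(2\beta+4)}$. If $\Delta\le h^2$, change only the drift, by $h^{\beta+1}$. The divergence is at most $n\Delta h^{2\beta+2}/2\le\frac12$.

If $\Delta>h^2$, use (A.11) with $\mu\ne0$. By the Cauchy–Schwarz inequality and Taylor's formula, the Fisher information for $\theta$ in one increment satisfies
$$\int\frac{(A_\Delta p_\Delta^\theta)^2}{p_\Delta^\theta}\le\int\frac{(A_\Delta g_\Delta)^2}{g_\Delta}\le\Delta^2h^4\sup_{|y|\le h}\int\frac{g_\Delta''(x-y)^2}{g_\Delta(x)}\,dx\le Ch^4.$$
The squared Hellinger distance between $\theta=0$ and $\theta=\epsilon$ is therefore at most $C\epsilon^2h^4=C/n$. In both cases the drifts differ by order $h^{\beta+1}$.

**Step 5: the root-$n$ bounds.** We claim that $s|\bar p_s'|\le C\bar p_s$ for all $s$. For the term $q_s$ this follows from $(*)$. For the Gaussian term, $s|g_s'(x)|=|x|g_s(x)$. This is at most $g_s(x)$ if $|x|\le1$, and at most $Cs/(s+x^2)\le Cq_s(x)$ otherwise.

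Hence $|\partial_b\log p_s|\le C$ when the drift of the base model is varied. Lemma A.1 gives the lower bound $n^{-1/2}$ for $b$ under every design.

For $c$, compare $c=\frac12$ with $c=\frac12+n^{-1/2}$ in the base model, and reveal the whole compound Poisson path. Given the past, each observation is then normal. It has the same mean under both models, and the ratio of its variances is $1+2n^{-1/2}$. The total KL divergence is bounded, which completes the proof. $\square$
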